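# The Factorial Barrier in LatentCP-DPO: Tight Lower Bounds and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

LatentCP-DPO (Xu et al., 2026) trains a policy against the worst Plackett–Luce (PL) distribution compatible with a conformal set of rankings. Its inner solver enumerates all $K!$ rankings of $K$ candidates and has no global optimality guarantee. We study how far this can be improved. Under the Exponential Time Hypothesis (ETH), evaluating the pessimistic loss to accuracy $K^{-K}$ requires time $(K!)^{\Omega(1)}$, for all fixed coverage levels and every positive bound on the scores. We give an algorithm that matches this up to the constant in the exponent. The same lower bound holds for computing the exact LatentCP-DPO estimator and the size of a conformal set. At coarser accuracy the factorial disappears. For bounded scores, one worst ranking determines the loss up to $O(\sqrt K)$, and error $\delta K$ is attainable in polynomial time for every fixed $\delta>0$. Unless P = NP, the running time cannot also be polynomial in $1/\delta$. Without the score bound, error $K^{1-\eta}$ is NP-hard for every $\eta>0$.

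## 1 Introduction

Robust variants of Direct Preference Optimization (DPO; Rafailov et al., 2023) replace an observed label with a worst case over plausible label distributions. Xu et al. (2026) obtain these distributions from conformal prediction. A pilot policy defines a set of plausible rankings, and an adversary chooses any PL distribution that gives this set enough probability.

Their main statistical guarantee concerns the exact optimizer of this objective. Their inner solver, however, costs at least $K!$ operations per iteration and is only shown to approach stationary points. They bound its error by a simplex relaxation, which is itself an optimization over the conformal set. Two questions follow: *Is the factorial cost inherent in the objective*, and *what accuracy can be guaranteed in polynomial time*?

We prove the following results.

- **A tight factorial lower bound.** Under ETH, evaluating the loss to $K\log_2K$ bits takes time $(K!)^{\Theta(1)}$. Evaluating the simplex relaxation to $b$ bits takes time $2^{\Theta(b)}$ throughout $K\le b\le K\log_2K$.
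- **A reduction to one ranking.** For bounded scores, the whole latent uncertainty set adds only $O(\sqrt K)$ to the loss of the worst conformal ranking. The simplex relaxation can be off by $\Omega(K)$.
- **A polynomial-time approximation scheme.** A dynamic program attains any fixed error per candidate and satisfies the conformal constraint exactly.
- **Limits on approximation.** For bounded scores, no fully polynomial scheme exists unless P = NP. For unrestricted scores, error $K^{1-\eta}$ is NP-hard even on instances where error $K$ is trivial.

## 2 Related Work

**Robust Listwise Preference Optimization.** Wu et al. (2026) solve the inner PL problem over a total-variation ball by sorting, in time $O(K\log K)$. Our results separate conformal ambiguity from that model. Xu et al. (2026) note the factorial cost of their implementation but prove no computational lower bound. We know of no earlier hardness result or approximation scheme for their objective.

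**Decisions from Conformal Sets.** The latent sets are due to Zheng et al. (2026), who assume that the probability of a prediction set can be computed. Wang and Dobriban (2026) give the worst-case loss over all distributions that meet a coverage constraint, which is the formula underlying the simplex relaxation.

**Superexponential Lower Bounds.** ETH lower bounds of order $2^{\Omega(K\log K)}$ are known for several permutation problems (Kim and Gonçalves, 2013; Lokshtanov et al., 2018). The closest is Socała's (2016) bound for finding perfect matchings of equal weight, which uses $\Theta(K^2)$ freely chosen edge weights. A PL model has only $K$ parameters, so we need hardness for weights of rank one. That problem is a single-congruence form of Shamir's (1989) permuted kernel problem, for which we know of no earlier bound of this order. We borrow the binary encoding of literal occurrences from Socała and the guessing of label multiplicities from Cygan et al. (2017). Our dynamic program combines subset recursion (Held and Karp, 1962), profit scaling (Ibarra and Kim, 1975), and rounding into types (Hochbaum and Shmoys, 1987).

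## 3 Preliminaries

**The PL Model.** We number positions from the bottom. For a ranking $y$, let $y(i)$ be the position of candidate $i$, and let $S_k=S_k(y)$ be the set of the $k$ lowest candidates. For positive weights $w$, write $w(S)=\sum_{i\in S}w_i$ and

$$
\Lambda_w(y)=\sum_{k=1}^K\log w(S_k),\qquad
\ell_w(y)=\Lambda_w(y)-\sum_i\log w_i,\qquad
p_w(y)=e^{-\ell_w(y)}.
$$

Let $P_w$ be the distribution with mass function $p_w$. Put $\operatorname{osc}\ell_w=\max\ell_w-\min\ell_w$ and $H_k=\sum_{j\le k}1/j$. We use three elementary facts.

- **(F1)** Swapping positions $k$ and $k+1$ changes only $S_k$. Moving the heavier of the two candidates up decreases $\ell_w$. Hence sorting finds both extremes of $\ell_w$.
- **(F2)** A draw from $P_w$ is obtained by sorting the numbers $\log w_i$ after adding independent Gumbel noise. Rankings induced on disjoint subsets are therefore independent PL rankings. Every point mass is a limit of PL distributions.
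- **(F3)** Suppose $w\ge1$ and $\|d\|_\infty\le1/2$, and put $h_k=\sum_{j\ge k}1/w(S_j(y))$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,

$$
\Big|\Lambda_{w+d}(y)-\Lambda_w(y)-\sum_id_ih_{y(i)}\Big|\le K\|d\|_\infty^2,\qquad
|\Lambda_{w+d}(y)-\Lambda_w(y)|\le2K\|d\|_\infty .
$$

**The Pessimistic Loss.** Fix miscoverage levels $0<\gamma<\alpha<1$ with rational ratio $\varepsilon=\gamma/\alpha$. An *instance* consists of rational policy weights $v$, pilot weights $w$, and a threshold $\theta>0$, of total bit length $L$. The weights are exponentiated implicit rewards, and $-\log\theta$ is the calibrated score quantile. Define

$$
\mathcal C=\{y:p_w(y)\ge\theta\},\qquad
f=\sup_{u:\,P_u(\mathcal C)\ge1-\varepsilon}\mathbb E_{P_u}[\ell_v],\qquad
M=\max_{y\in\mathcal C}\ell_v(y).
$$

We assume $\mathcal C\ne\varnothing$, which can be checked by sorting. In the notation of Xu et al., $f=-\mathcal L^{\rm pess}_{\alpha,\gamma}$, and their simplex relaxation is

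$$
-L_{\rm relax}=(1-\varepsilon)M+\varepsilon\max_y\ell_v(y). \tag{1}
$$

Computing the relaxation is thus equivalent to computing $M$.

An instance is *$B$-bounded* if the centered versions of $\log v$ and $\log w$ lie in $[-B,B]^K$, as in their Assumption 2. The adversary's weights $u$ are never restricted. Throughout, $B>0$ and $\varepsilon$ are fixed, and all errors are additive.

**Complexity Assumptions.** By the sparsification lemma (Impagliazzo et al., 2001), ETH implies that for some $s>0$, 3-SAT with $n$ clauses cannot be decided in time $O(2^{sn})$. Algorithms are deterministic, and NP-hardness refers to polynomial-time Turing reductions.

## 4 The Worst-Ranking Framework

### 4.1 From Latent Uncertainty Sets to a Single Ranking

The PL adversary may put mass $\varepsilon$ outside $\mathcal C$. Concentration limits what it gains from doing so.

**Theorem 1 (Worst-Ranking Approximation).** *On every $B$-bounded instance,*

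$$
M\le f\le M+(e^{2B}-1)\sqrt{\frac{\varepsilon K}{1-\varepsilon}} .
$$

The proof is in Appendix A and applies to any nonempty set $\mathcal C$.

For comparison with (1), take $K$ even and $v=w$, with half the weights equal to $1$ and half equal to $e^B$. Let $\mathcal C$ consist of the most likely rankings. Then $\max\ell_v-M\ge BK/2$, so (1) exceeds $f$ by at least $\varepsilon BK/2-O(\sqrt K)$.

### 4.2 A Dynamic Program for the Worst Ranking

**Algorithm 1.** The input is an instance and an accuracy $\delta$ with $1/\delta\in\mathbb N$.

1. Rescale so that $\min_iv_i=1$. Round each $v_i$ down to a power $\tilde v_i$ of $1+\delta/2$. Candidates with equal $\tilde v_i$ form a *type*.
2. Sort each type by increasing $w_i$. Call a set *admissible* if it meets each type in an initial segment. Give a nonempty set the profit $\mathrm{pr}(S)=\lfloor\log_{1+\delta/2}\tilde v(S)\rfloor$.
3. Set $\mathsf T(\varnothing,0)=1$ and $\mathsf T(\varnothing,j)=\infty$ for $j\ne0$. For nonempty admissible $S$, compute exactly
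$$\mathsf T(S,j)=w(S)\min_{i\in S:\ S\setminus\{i\}\text{ admissible}}\mathsf T\big(S\setminus\{i\},\,j-\mathrm{pr}(S)\big).$$
4. Take the largest $j$ with $\mathsf T([K],j)\le\prod_iw_i/\theta$. Return the ranking $\hat y$ obtained by backtracking.

Since $\hat y\in\mathcal C$, the convex function $\log v\mapsto\ell_v(\hat y)$ lies below $f$ at every policy. Its gradient is therefore an approximate subgradient for the outer problem, with error $f-\ell_v(\hat y)$.

## 5 Theoretical Results

**Theorem 2 (Running-Time Guarantees).** *On $B$-bounded instances:*

*(a) Algorithm 1 runs in time $\min\{2^K,K^{O(1+B/\delta)}\}\cdot(L/\delta)^{O(1)}$ and returns $\hat y\in\mathcal C$ with $\ell_v(\hat y)\ge M-\delta K$. Consequently, $0\le f-\ell_v(\hat y)\le\delta K+O(\sqrt K)$.*

*(b) The loss $f$ can be computed within $2^{-b}$ in time $(K+b)^{O(K)}L^{O(1)}$.*

The proof is in Appendix B. For fixed $\delta$, using (a) for large $K$ and (b) for bounded $K$ gives error $2\delta K$ in polynomial time. Taking $\delta$ of order $K^{-1/2}$ gives error $O(\sqrt K)$ in time $2^{O(\sqrt K\log K)}L^{O(1)}$.

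For the lower bound, call a polynomial-time computable integer function $b$ a *precision schedule* if $K\le b(K)\le K\log_2K$ and $b(K+1)\le2b(K)$ for all large $K$.

**Theorem 3 (Factorial Lower Bound).** *Assume ETH. There is a constant $c>0$ such that, for every $\varepsilon\in(0,1)$, every $B>0$, and every precision schedule $b$, neither $f$ nor $M$ can be computed within $2^{-b(K)}$ on $B$-bounded instances in time*

$$2^{c\,b(K)}L^{O(1)}.$$

*In particular, accuracy $K^{-K}$ requires time $(K!)^{\Omega(1)}$.*

For $f$, this matches Theorem 2(b) at $b=\lfloor K\log_2K\rfloor$. For $M$, it matches Theorem 2(a) with $\delta=2^{-b}/K$ along every precision schedule. Both matches are up to the constant in the exponent.

**Corollary 1 (Exact Estimator and Set Size).** *Under ETH, each of the following requires time $(K!)^{\Omega(1)}$ for $B$-bounded scores: computing $|\mathcal C|$, and computing the exact LatentCP-DPO estimator for one optimization context and a class of two policies.*

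Theorem 2(a) shows that factorial hardness of $M$ needs high precision. NP-hardness does not.

**Theorem 4 (Hardness of Approximation).** *For every $\varepsilon\in(0,1)$, it is NP-hard to compute either $f$ or $M$*

*(a) within $K^{-8}$ on $B$-bounded instances, for any fixed $B>0$;*

*(b) within $K^{1-\eta}$ on instances with $\operatorname{osc}\ell_v\le K$, for any fixed $\eta\in(0,1)$.*

Unless P = NP, part (a) rules out a running time polynomial in both $L$ and $1/\delta$ in Theorem 2(a). The scores in part (b) are not uniformly bounded. All lower bounds are proved in Appendix C.

## 6 Conclusion

Under ETH, the factorial cost of LatentCP-DPO is inherent in exact computation, up to the constant in the exponent. For bounded scores it can be avoided at any fixed error per candidate. These are worst-case statements for growing $K$, and they do not affect short lists such as the $K=6$ used in the experiments of Xu et al. We leave open the best polynomial-time error for bounded scores, which lies between $K^{-8}$ and $\delta K$, and the complexity of $f$ at intermediate precision.

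## A Validity of the Worst-Ranking Approximation

**Proof of Theorem 1.** PL distributions converging to a point mass in $\mathcal C$ are eventually feasible, so $f\ge M$.

Put $R=e^{2B}$ and $h_k=\sum_{j=k}^K1/j$. If two sets of size $j$ differ by one exchange, their $v$-weights have ratio at most $1+(R-1)/j$. Moving one candidate from position $k$ to $k'>k$ changes $S_j$ by one exchange for $k\le j<k'$ and leaves the other sets unchanged. It therefore changes $\ell_v$ by at most $(R-1)(h_k-h_{k'})$.

Let $Y\sim P_u$. Apply the Efron–Stein inequality to the noise variables in (F2), and write $\operatorname{Var}_i$ for variance over the $i$-th variable alone. This gives

$$
\frac{\operatorname{Var}\ell_v(Y)}{(R-1)^2}\le\sum_i\mathbb E\operatorname{Var}_i\big(h_{Y(i)}\big)\le\mathbb E\sum_i(h_{Y(i)}-1)^2=\sum_k(h_k-1)^2\le K,
$$

because $\sum_kh_k=K$ and $\sum_kh_k^2=2K-H_K$.

Suppose that $u$ is feasible and $t=\mathbb E\ell_v(Y)-M>0$. Cantelli's inequality gives

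$$
1-\varepsilon\le P_u\{\ell_v\le M\}\le\frac{\operatorname{Var}\ell_v(Y)}{\operatorname{Var}\ell_v(Y)+t^2}.
$$

Hence $t^2\le(R-1)^2K\varepsilon/(1-\varepsilon)$. ∎

## B Running-Time Upper Bounds

**Proof of Theorem 2(a).** Let $\mathrm{pr}(y)=\sum_k\mathrm{pr}(S_k)$. The two roundings give

$$0\le\Lambda_v(y)-\mathrm{pr}(y)\log(1+\delta/2)\le\delta K.$$

It therefore suffices to maximize profit over $\mathcal C$.

Rearrange each type within its own positions so that $w$ increases upward. This preserves profit and increases no $w(S_k)$, so it preserves membership in $\mathcal C$. Some maximizer thus has only admissible sets $S_k$. By induction, $\mathsf T(S,j)$ is the least value of $\prod_kw(S_k)$ over admissible chains that end at $S$ and have total profit $j$. Step 4 therefore returns a maximizer.

There are $O(1+B/\delta)$ types, and hence at most $\min\{2^K,K^{O(1+B/\delta)}\}$ admissible sets. There are $O(K(B+\log K)/\delta)$ profit values, and table entries have polynomial bit length. The bound on $f-\ell_v(\hat y)$ follows from Theorem 1. ∎

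**Proof of Theorem 2(b).** Write $u=e^x$, $\mathsf P(x)=P_u(\mathcal C)$, and $\mathsf F(x)=\mathbb E_{P_u}\ell_v$. Let $f_\varepsilon$ denote the loss at tolerance $\varepsilon$. Note that $0\le\ell_v\le K(\log K+2B)$.

**Step 1: Continuity in the tolerance.** Let $r_i$ be the position of $i$ in a fixed ranking in which $w$ increases upward. For a ranking $z$, let $z_k$ be the candidate at position $k$, and put $U_k=u(S_k(z))$. Differentiation in the direction $r$, followed by summation by parts, gives

$$
\partial_rp_u(z)=\sum_{k<K}(r_{z_{k+1}}-r_{z_k})\,\Phi(z,k),\qquad
\Phi(z,k)=p_u(z)\,U_k\sum_{j>k}\frac1{U_j}.
$$

Let $z'$ be $z$ with positions $k$ and $k+1$ swapped. The factor $U_k$ cancels in $\Phi$, so $\Phi(z,k)=\Phi(z',k)$. Since $U_k(z)+U_k(z')\ge U_{k+1}$, this common value is at least $\frac12\min\{p_u(z),p_u(z')\}$.

In $\partial_r\mathsf P$, pairs with $z,z'\in\mathcal C$ cancel. If $z\in\mathcal C$ and $z'\notin\mathcal C$, then (F1) gives $r_{z_{k+1}}-r_{z_k}\ge1$. Thus $\partial_r\mathsf P\ge\Phi(z,k)$ for every such boundary pair.

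Set $c_0=\frac12\min\{\varepsilon,1-\varepsilon\}$ and suppose $\mathsf P(x)\in[c_0,1-c_0]$. Choose $y\in\mathcal C$ and $y'\notin\mathcal C$, each of probability at least $c_0/K!$. On a shortest path of adjacent swaps between them, every ranking $z$ orders each pair as $y$ does or as $y'$ does. The identity

$$
\frac1{p_u(z)}=\prod_i\Big(1+\sum_{j\text{ below }i}\frac{u_j}{u_i}\Big)
$$

then gives $p_u(z)\ge p_u(y)p_u(y')$. The path contains a boundary pair, so $\partial_r\mathsf P\ge\frac12(c_0/K!)^2$.

Also $|\partial_r\mathsf F|\le K^2\max\ell_v$. Moving along $r$ until a tighter constraint holds shows that the loss is a $K^{O(K)}$-Lipschitz function of the tolerance on $[c_0,1-c_0]$.

**Step 2: Reduction to a bounded region.** Let $\zeta=2^{-b}K^{-AK}$ for a sufficiently large constant $A$, and put $g=\log(K^2/\zeta)$. Sort the coordinates of $x$ and shrink every consecutive gap larger than $g$ to $g$. Couple the old and new laws by (F2). The rankings agree unless a pair separated by such a gap is inverted in one of them, which has probability at most $K^2e^{-g}=\zeta$. Up to total-variation error $\zeta$, we may therefore take $x\in[0,Kg]^K$.

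**Step 3: Polynomial approximation.** Cover this region by $(K+b)^{O(K)}$ cubes of radius $1/8$ whose centers $x_0$ have coordinates in $\log(9/8)\mathbb Z$. For complex $t$ with $\|t\|_\infty\le1/4$, we have $|e^{t_i}|\le e^{1/4}$ and $\operatorname{Re}e^{t_i}\ge e^{1/4}/2$. Hence $|p_{e^{x_0+t}}(y)|\le2^Kp_{e^{x_0}}(y)$.

By Cauchy's estimate on complex lines, Taylor polynomials $\tilde{\mathsf P},\tilde{\mathsf F}$ of degree $O(K+\log(1/\zeta))$ approximate $\mathsf P,\mathsf F$ within $\zeta$ on each cube. Enumerating the rankings and using truncated power series gives sufficiently accurate rational coefficients in time $(K+b)^{O(K)}L^{O(1)}$.

Feasibility of $s$ polynomial inequalities of degree $d$ in $K$ real variables is decidable in time $(sd)^{O(K)}$ times a polynomial in the coefficient length (Renegar, 1992). Use this and binary search to maximize $\tilde{\mathsf F}$ within $\zeta$ on each cube, subject to $\tilde{\mathsf P}\ge1-\varepsilon$. The largest value found lies between $f_{\varepsilon-2\zeta}-K^{O(1)}\zeta$ and $f_{\varepsilon+\zeta}+2\zeta$. By Step 1, it is within $2^{-b}$ of $f$. ∎

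## C Worst-Case Lower Bounds

We prove hardness for $M$ and transfer it to $f$. Throughout, instance sizes exceed a constant depending on $B$, $\varepsilon$, and $\eta$.

### C.1 From the Worst Ranking to the Pessimistic Loss

The error in Theorem 1 is too large for this transfer. Instead, we add candidates on which the adversary prefers to spend its whole allowance $\varepsilon$. Call an instance *flat* if all entries of $v$ and $w$ are within $K^{-3}$ of $1$. By (F3), both losses of a flat instance have oscillation at most $4K^{-2}$.

**Lemma 1 (Exact Transfer).** *Given a flat instance and $K^+\ge K+2$, one can construct in time polynomial in $L$ and $K^+$ a $B$-bounded instance on $K^+$ candidates with*

$$M^+=M+c_v,\qquad f^+=M+c_v+\varepsilon G,$$

*where $c_v$ and $G$ are logarithms of explicit rationals.*

**Proof.** Fix a rational $\kappa\in(0,1/12]$ with $(1+3\kappa)/(1-6\kappa)\le e^B$, and any rational $\kappa'\in[\kappa/2,2\kappa]$. Add candidates $g_1,g_2$ and $K^+-K-2$ fillers with the following weights.

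| | $g_2$ | $g_1$ | filler |
|---|---|---|---|
| pilot | $1+\kappa$ | $1+2\kappa$ | $1+3\kappa$ |
| policy | $1-2\kappa'$ | $1-\kappa'$ | $1-3\kappa'$ |

For an extended ranking $z$, let $y$ be its restriction to the original candidates. Call $z$ *canonical* if it lists, from the top, the fillers, then $g_1$, then $g_2$, then $y$. On canonical rankings, $\ell_{w^+}(z)=\ell_w(y)+c_w$ and $\ell_{v^+}(z)=\ell_v(y)+c_v$ for constants $c_w,c_v$. Without changing $\mathcal C$, assume $\theta\ge\min p_w$, and set $\theta^+=e^{-c_w}\theta$.

Any other ranking can be made canonical by adjacent swaps that preserve $y$ and decrease $\ell_{w^+}$. The last swap changes a set $S_k$ with $k\le K+2$, so it decreases the loss by $\Omega(\kappa/K)>\operatorname{osc}\ell_w$. Thus $\mathcal C^+$ consists exactly of the canonical rankings with $y\in\mathcal C$. This proves the formula for $M^+$.

Moving $g_1,g_2$ above the original candidates, and the fillers above everything else, can only increase $\ell_{v^+}$. Hence every $z$ satisfies

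$$
\ell_{v^+}(z)\le c_v+\ell_v(y)+G\,\mathbb I\{g_2\succ g_1\},\qquad
G=\log\frac{v([K])+1-\kappa'}{v([K])+1-2\kappa'}=\Theta(\kappa/K).
$$

For a feasible PL law, let $\rho=\mathbb P\{g_2\succ g_1\}$ and $\rho'=\mathbb P\{y\notin\mathcal C\}$. Independence in (F2) gives $(1-\rho)(1-\rho')\ge1-\varepsilon$, so $\rho\le\varepsilon-(1-\varepsilon)\rho'$. Since $4K^{-2}\le(1-\varepsilon)G$,

$$
\mathbb E\ell_{v^+}\le c_v+M+4K^{-2}\rho'+G\rho\le c_v+M+\varepsilon G.
$$

Conversely, start from a canonical maximizer and fix $\rho<\varepsilon$. Keep $u_{g_2}/u_{g_1}=\rho/(1-\rho)$ and let all other consecutive weight ratios diverge. These laws are eventually feasible, and their expected loss tends to $c_v+M+\rho G$. ∎

**Lemma 2 (Transfer with Unrestricted Scores).** *Suppose that $v_i\in[1/2,K]$ and $\operatorname{osc}\ell_v\le K^{1-\eta'}$ for a fixed $\eta'>0$. In polynomial time one can add one candidate so that*

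$$f^+=M+\varepsilon K\log2+O(\log K),\qquad\operatorname{osc}\ell_{v^+}\le K.$$

**Proof.** Call the new candidate $g$, and again let $y$ be the restriction of $z$. For any PL weights $u$,

$$
P_u\{g\text{ last}\mid y\}=\prod_k\Big(1+\frac{u_g}{u(S_k(y))}\Big)^{-1}. \tag{2}
$$

The numbers $p_w(y)$ have polynomial bit length. We can therefore choose $\zeta=2^{-L^{O(1)}}<\theta/2$ so that none lies in $[(1-\zeta)\theta,\theta)$. Set $w_g=\zeta\min_iw_i/K$ and $\theta^+=(1-\zeta)\theta$. For the pilot, (2) is at least $1-\zeta$. It follows that $\mathcal C^+=\{z:g\text{ last},\ y\in\mathcal C\}$.

Set $v_g=2^{-K}$. Placing $g$ above exactly $j$ candidates adds $\sum_{k>j}\log(1+v_g/v(S_k))=o(1)$ to the loss. If $j\ge1$, it also adds $\log(1+v(S_j)/v_g)$. Therefore

$$
\ell_{v^+}(z)=\ell_v(y)+K\log2\cdot\mathbb I\{g\text{ not last}\}+O(\log K), \tag{3}
$$

which gives the oscillation bound.

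Let $u$ be feasible, normalized so that $u_g=1$, and let $u_{(1)}\le\dots\le u_{(K)}$ be its other weights. Applying (2) to $g$ and the $k$ lightest of these candidates gives

$$
1-\varepsilon\le\prod_{j\le k}\Big(1+\frac1{ju_{(k)}}\Big)^{-1}\le\Big(1+\frac{H_k}{u_{(k)}}\Big)^{-1}.
$$

Thus $u_{(k)}\ge H_k/\omega$, where $\omega=\varepsilon/(1-\varepsilon)$, and so $u(S_k)\ge kH_k/(2\omega)$ for every $y$. Since $\sum_{k\le K}1/(kH_k)\le1+\log H_K$, the probability in (2) is at least $\chi=(eH_K)^{-2\omega}$.

Put $\rho=P_u\{g\text{ not last}\}$ and $\rho'=P_u\{y\notin\mathcal C\}$. Feasibility now gives $\rho+\chi\rho'\le\varepsilon$. For large $K$ we have $\operatorname{osc}\ell_v\le\chi K\log2$, so (3) yields the upper bound on $f^+$.

For the lower bound, let the weight ratios diverge along a maximizer of $\ell_v$ over $\mathcal C$. Let $g$ beat the lowest candidate with a fixed probability $\rho<\varepsilon$, and then let $\rho\uparrow\varepsilon$. ∎

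### C.2 The Factorial Lower Bound

By (F3), the loss at nearly equal weights is approximately an inner product between the weights and coefficients attached to positions. We first show that prescribing a permuted inner product modulo a large integer is hard. We then realize its coefficients and its modulus inside a PL likelihood.

An instance of *Permuted Sum* consists of $Q\in\mathbb N$ and $a,\beta\in\{0,\dots,Q-1\}^N$. It is *solvable* if $\sum_ia_i\beta_{\sigma(i)}\equiv0\pmod Q$ for some permutation $\sigma$.

**Lemma 3 (Hardness of Permuted Sum).** *A 3-SAT formula with $n$ clauses can be converted in time $2^{o(n)}$ into a list of Permuted Sum instances with $N=\Theta(n/\log n)$ and $Q\le N^{AN}$, where $A$ is an absolute integer constant. The formula is satisfiable if and only if some listed instance is solvable.*

**Proof.** Let $r=\lfloor\frac16\log_2n\rfloor$. Split the variables into $N_1=\lceil3n/r\rceil$ groups and the clauses into $N_2=\lceil n/r\rceil$ groups, each of size at most $r$. Put $N=N_1+N_2$.

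A *variable label* is an element of $\{0,1\}^r$. A *clause label* is an element of $\{0,1\}^{3r}$ whose $r$ consecutive triples are all nonzero. It lists claimed truth values for the literals in a clause group. The formula is satisfiable exactly when all groups can be given labels of the right kind so that every claim is correct.

Each literal occurrence links a coordinate $\mu\in[r]$ of a variable group to a coordinate $\nu\in[3r]$ of a clause group. Its *class* is $e=(\mu,\nu,\text{sign})$, and there are at most $6r^2$ classes. Number the occurrences in class $e$ by $o=0,\dots,n_e-1$. Let $a_{e,i}$ be the sum of $2^o$ over those occurrences that touch group $i$.

For a variable label $s$, set $\beta_e(s)=s_\mu$ or $1-s_\mu$ according to the sign. For a clause label $s$, set $\beta_e(s)=-s_\nu$. If each group $i$ has a label $s^{(i)}$ of the right kind, then

$$
\sum_ia_{e,i}\beta_e(s^{(i)})=\sum_o2^o\,(\text{true value of }o-\text{claimed value of }o).
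$$

This sum has absolute value below $2^{n_e}$. It vanishes exactly when all claims in class $e$ are correct.

Add one further index $e=0$, with $n_0=\lceil\log_2(N+1)\rceil$. Let $a_{0,i}$ be the indicator of variable groups and $\beta_0$ the indicator of clause labels. The corresponding sum lies in $[0,2^{n_0})$. When exactly $N_1$ variable labels are used, it vanishes exactly when all labels have the right kind.

Assign distinct primes of size $r^{O(1)}$ to the indices $e$. Let $Q_e$ be the least power of the assigned prime that exceeds $2^{n_e}$, and put $Q=\prod_eQ_e$. Then $\log Q=O(n)=O(N\log N)$. The Chinese remainder theorem gives residues $a_i$ and $\beta(s)$ modulo $Q$ with $a_i\equiv a_{e,i}$ and $\beta(s)\equiv\beta_e(s)\pmod{Q_e}$ for every $e$.

For each multiset of $N_1$ variable labels and $N_2$ clause labels, list the instance whose vector $\beta$ consists of their residues. It is solvable exactly when the multiset can be distributed among the groups with all claims correct. Since $7^r\le\sqrt n$, there are at most $(N+1)^{2^r+7^r}=2^{o(n)}$ multisets. ∎

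The next lemma will supply the unknown multiple of $Q$ using only $O(N)$ candidates.

**Lemma 4 (Representing Integers with Harmonic Coefficients).** *Let $m\ge2$, and suppose $h_k-h_{k+1}=1/k$ for $k<80m$. Partition $[80m]$ into the block $I_0=[16m]$ and consecutive pairs $I_1,\dots,I_{32m}$. One can compute in polynomial time integers $c_1,\dots,c_{80m}$ of magnitude $m^{O(m)}$ with the following property. As $\sigma$ ranges over block-preserving permutations, $\sum_ic_ih_{\sigma(i)}$ is always an odd integer, and it takes every odd value of magnitude at most $(2m)^{m-1}$.*

**Proof.** Let $\Gamma=\operatorname{lcm}(1,\dots,16m)$. The bound $\operatorname{lcm}(1,\dots,n)<3^n$ (Hanson, 1972) gives $\Gamma<2^{32m}$.

In $I_0$, use the pairs of coefficients $\pm2\Gamma(2m)^e$ for $0\le e<m$, and zeros elsewhere. Each pair contributes an even integer wherever it is placed. In $I_j=\{k,k+1\}$, use $\pm k2^{j-1}$, which contributes $\pm2^{j-1}$. Together, the blocks $I_1,\dots,I_{32m}$ produce exactly the odd integers of magnitude below $2^{32m}$.

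Given an odd target, place the pairs of $I_0$ in decreasing order of $e$. We maintain that the remainder $\rho$ satisfies $|\rho|\le\Gamma(2m)^e$ before pair $e$ is placed. Put

$$x=\frac{|\rho|}{2\Gamma(2m)^e}\in(0,\tfrac12].$$

For $4m<k\le8m$, let $k'$ be the least index with $h_k-h_{k'}\ge x$. Then $k<k'\le2k$, and $h_k-h_{k'}$ exceeds $x$ by less than $1/(4m)$. The difference $k'-k$ is nondecreasing in $k$, so $k\mapsto k'$ is injective.

At most $2m-2$ positions are occupied, and they exclude at most $4m-4$ of the $4m$ choices of $k$. Place pair $e$ at a remaining $(k,k')$, oriented to match the sign of $\rho$. The new remainder is odd and has magnitude at most $\Gamma(2m)^{e-1}$. After $e=0$, the other blocks represent the remainder exactly. ∎

**Proof of Theorem 3.** Fix an instance $(Q,a,\beta)$ from Lemma 3. The proof has six steps.

**Step 1: Construction of the candidates.** Let $m=(A+10)N$ and $K=80m+2N-1$. Use $80m$ *counter* candidates, $N$ *data* candidates, and $N-1$ *separators*. Call the positions $k_j=80m+2j-1$, for $j\in[N]$, the *slots*.

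A ranking is *framed* if separator $j$ occupies position $k_j+1$ for every $j$. It is *regular* if, in addition, the data candidates occupy the slots and each counter candidate lies in its own block of Lemma 4.

Define base weights $\bar w$ by giving separator $j$ the weight $1+s_j$, with $s_j\in[K^{-4j},2K^{-4j}]$ chosen below, and every other candidate the weight $1$. All framed rankings then have the same sums $W_k=\bar w(S_k)\le2K$. They therefore share the coefficients $h_k=\sum_{j\ge k}1/W_j$ and the value $\bar\Lambda=\sum_k\log W_k$. Since $W_k=k$ for $k\le80m$, Lemma 4 applies to $h$.

**Step 2: Encoding $\beta$ in the slots.** Put $T=QK^{4N}$ and choose $s_1,s_2,\dots$ in order. We have

$$
T(h_{k_j}-h_{k_{j+1}})=\frac T{W_{k_j}}+\frac T{W_{k_j}+1+s_j},
$$

where $W_{k_j}$ depends only on earlier choices. As $s_j$ varies, this expression sweeps an interval of length at least $TK^{-4j}/(4K^2)\ge Q$. Choose $s_j$ so that it is an integer congruent to $\beta_j-\beta_{j+1}$ modulo $Q$. Each choice is rational and increases the bit length of the running sum by $O(\log T)$.

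It follows that

$$\tilde\beta_j=\beta_1+T(h_{k_j}-h_{k_1})$$

is an integer with $\tilde\beta_j\equiv\beta_j\pmod Q$ and $|\tilde\beta_j|\le2T$.

**Step 3: Removing the modulus.** Set $d_i=2Ta_i$ for data candidates, $d_i=Qc_i$ for counter candidates, and $d_i=0$ for separators. Let $t=Q+2(Th_{k_1}-\beta_1)\sum_ia_i$. A regular ranking that places data candidate $i$ in slot $\sigma(i)$ satisfies

$$
\sum_id_ih_{y(i)}-t=2\sum_ia_i\tilde\beta_{\sigma(i)}+Q(Y-1), \tag{4}
$$

where $Y$ is the odd integer from Lemma 4. The right side is an integer. If it is zero, then $\sigma$ solves the instance.

Conversely, if $\sigma$ is a solution, then (4) vanishes for an odd $Y$ with $|Y|\le1+4NT$. Since $K\le(2m)^2$,

$$1+4NT\le(2m)^{(A+8)N+1}\le(2m)^{m-1}.$$

Lemma 4 therefore realizes this $Y$.

**Step 4: Excluding irregular framed rankings.** Give counter candidates the level $\lambda_i$ equal to their block index. Give data candidates level $32m+1$ and separators level $0$. Among framed rankings, $\sum_i\lambda_ih_{y(i)}$ attains its minimum $t_1$ exactly on the regular ones. Any other framed ranking has two non-separators whose exchange lowers the sum by at least $1/(2K)$.

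Define

$$
D=\lceil K^2\|d\|_\infty+|t|\rceil,\qquad e=d+4KD\lambda,\qquad t^\star=t+4KDt_1,
$$

and let $E(y)=\sum_ie_ih_{y(i)}-t^\star$. On regular rankings, $E$ equals (4). On other framed rankings, $E\ge2D-D\ge1$. Thus a solvable instance has a framed ranking with $E=0$, while an unsolvable instance has $|E|\ge1$ on all framed rankings.

Now put

$$
U=\lceil\max\{\|e\|_\infty,|t^\star|\}\rceil,\qquad\xi=K^{-4N}U^{-2},\qquad v=w=\bar w+\xi e,\qquad\Lambda^\star=\bar\Lambda+\xi t^\star.
$$

These weights are flat, and $\xi=K^{-O(K)}$ with an absolute implied constant. By (F3), every framed ranking satisfies

$$
|\Lambda_w(y)-\Lambda^\star-\xi E(y)|\le K\xi^2U^2\le\xi/10. \tag{5}
$$

**Step 5: Excluding unframed rankings.** Let $j$ be the least index of a misplaced separator in $y$, and let $y_0$ be any framed ranking. Let $w^{(j)}$ keep the weights of separators $1,\dots,j$ and set all other weights to $1$.

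Under $w^{(j)}$, the sums over $S_k(y)$ and $S_k(y_0)$ differ by $s_j$, always in the same direction, on a nonempty range of $k$. They agree elsewhere. Hence

$$|\Lambda_{w^{(j)}}(y)-\Lambda_{w^{(j)}}(y_0)|\ge K^{-4j}/(2K).$$

Both $w$ and $\bar w$ are within $2K^{-4j-4}$ of $w^{(j)}$, and $|\xi t^\star|\le K^{-4j-4}$. By (F3),

$$
|\Lambda_w(y)-\Lambda^\star|\ge K^{-4j-4}\big(K^3/2-8K-1\big)\ge\xi. \tag{6}
$$

**Step 6: Combining the bounds.** Let $q^\star=\Lambda^\star-\sum_i\log w_i$. By (5) and (6), a solvable instance has a ranking with $|\ell_w-q^\star|\le\xi/10$. In an unsolvable instance, every ranking has $|\ell_w-q^\star|\ge9\xi/10$.

Choose a rational $\theta$ of polynomial bit length with $-\log\theta\in[q^\star+\xi/4,q^\star+\xi/2]$. If $\mathcal C$ is empty, the instance is unsolvable. Otherwise,

$$
M\ge q^\star-\xi/10\ \text{ if solvable},\qquad M\le q^\star-9\xi/10\ \text{ if unsolvable}. \tag{7}
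$$

The whole construction takes polynomial time.

Choose an absolute constant $A_1\ge2$ with $\log_2(8/\xi)\le A_1K\log_2K$. Let $K^+$ be the least integer with $b(K^+)\ge A_1K\log_2K$. Then

$$K+2\le K^+\le b(K^+)\le2A_1K\log_2K=O(n).$$

Apply Lemma 1. By (7), computing $f^+$ or $M^+$ within $2^{-b(K^+)}$ decides solvability. An algorithm with the running time in the theorem would therefore decide 3-SAT in time $2^{O(cn)+o(n)}$, with an absolute constant in the $O(\cdot)$. For small enough $c$, this contradicts ETH. ∎

**Proof of Corollary 1.** Take a second threshold $\theta'$ with $-\log\theta'\in[q^\star-\xi/2,q^\star-\xi/4]$. The conformal sets for $\theta$ and $\theta'$ have different sizes exactly when the instance is solvable.

For the estimator, apply Lemma 1 with $K^+=K+2$. The first policy uses the weights $v$ above and $\kappa'=\kappa$. Put $f^\star=q^\star-\xi/2+c_v+\varepsilon G$. By (7), its loss is at least $f^\star+2\xi/5$ if the instance is solvable, and at most $f^\star-2\xi/5$ otherwise.

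The second policy gives weight $1$ to all original candidates and leaves $\kappa'$ free. Its value of $M$ is $\log K!$, so Lemma 1 gives its loss $f_2(\kappa')$ in closed form. Since $q^\star=\log K!+O(K^{-2})$,

$$
f_2(\kappa')-f^\star=\log\frac{(1-\kappa)(1-2\kappa)}{(1-\kappa')(1-2\kappa')}+O(1/K).
$$

This difference changes sign on $[\kappa/2,2\kappa]$, and the closed form is $O(1)$-Lipschitz there. Bisection finds $\kappa'$ with $|f_2(\kappa')-f^\star|\le\xi/10$ in polynomial time. The exact estimator then selects the second policy if and only if the instance is solvable. ∎

### C.3 Hardness of Approximation

**Proof of Theorem 4.** We reduce from 3-Partition. The input consists of integers $x_1,\dots,x_{3n}\in(X/4,X/2)$ with sum $nX$, and the question is whether they split into $n$ parts of sum $X$. This is NP-complete even when $X$ is bounded by a polynomial in $n$ (Garey and Johnson, 1979). For part (a), set $\eta=1$ below.

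**Step 1: Construction of the instance.** Let $R=1024n^3X^3$, $p=\lceil8/\eta\rceil$, and $J=R^p$. Create the following candidates, each with a value $a_i$ and a level $\lambda_i$.

| Kind | Number | Value $a_i$ | Level $\lambda_i$ |
|---|---|---|---|
| heavy | one for each $x_i$ | $Jx_i$ | $0$ |
| neutral, $0\le j\le n$ | $RJ$ for each $j$ | $0$ | $2j$ |
| light, $1\le j\le n$ | $JX$ for each $j$ | $-1$ | $2j-1$ |

Then $K\le4nRJ\le R^{p+2}$. For $\tau\in(0,1/2]$ and $\xi=\tau^2K^{-4}$, set

$$v_i=1+\tau a_i,\qquad w_i=1+\xi(\tau a_i+\tau^2\lambda_i).$$

Let $\phi(x)=x-\log(1+x)\ge0$ and $D_k=\lambda(S_k)-\min_{|S|=k}\lambda(S)\ge0$. By (F3), there is a computable constant $c_1$ such that

$$
\Big|\ell_v(y)-\frac{\ell_w(y)}\xi-c_1+\Psi(y)\Big|\le\tau^2,\qquad
\Psi(y)=\sum_k\Big[\phi\Big(\frac{\tau a(S_k)}k\Big)+\frac{\tau^2D_k}k\Big]. \tag{8}
$$

Put $\Delta=\tau^2J/(256n^2R)$. Then $\Delta\ge\tau^2R^{p-2}\ge\tau^2K^{1-\eta/2}$.

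**Step 2: Instances with a partition.** Start from the bottom with the neutral candidates of level $0$. For $j=1,\dots,n$, append the heavy candidates of part $j$, then all candidates of level $2j-1$, then all of level $2j$.

We have $a(S_k)=0$ except at no more than $2nJX$ indices, where $0\le a(S_k)/k\le X/R$. Apart from the $3n$ heavy candidates the levels are sorted, so $D_k\le6n^2$. Using $\phi(x)\le x^2/2$ for $x\ge0$,

$$
\Psi\le\frac{\tau^2nJX^3}{R^2}+6\tau^2n^2H_K\le\frac\Delta2.
$$

**Step 3: Instances without a partition.** Fix any ranking. For $j\in[n]$, let $\mathcal I_j$ be the set of the $RJ$ indices $k$ at which the $k$-th smallest level equals $2j$. The sets $S_k$ are nested, so there is a $j$ such that, for every $k\in\mathcal I_j$, the numbers $x_i$ in $S_k$ do not sum to $jX$. Otherwise successive differences would form a partition.

Fix this $j$ and some $k\in\mathcal I_j$. Let $n_k$ be the number of light candidates in $S_k$. Then $|a(S_k)|+|n_k-jJX|\ge J$. Moreover,

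$$
D_k=\sum_{i\in S_k}(\lambda_i-2j)_++\sum_{i\notin S_k}(2j-\lambda_i)_+\ge|n_k-jJX|.
$$

Hence $|a(S_k)|/k$ or $D_k/k$ is at least $J/(2K)\ge1/(8nR)$.

The function $\phi$ increases away from zero and satisfies $\phi(x)\ge x^2/4$ for $|x|\le1/2$. Each $k\in\mathcal I_j$ thus contributes at least $\tau^2/(256n^2R^2)$ to $\Psi$. Summing gives $\Psi\ge\Delta$.

**Step 4: Reduction to the worst ranking.** Write $M(q)$ for the value of $M$ at threshold $e^{-q}$. Then

$$
\max_y\big[\ell_v(y)-\ell_w(y)/\xi\big]=\max_{q\ge\min\ell_w}\big[M(q)-q/\xi\big].
$$

Since $\operatorname{osc}\ell_w\le1$, restricting to the rational thresholds

$$e^{-q}=\frac{\max_yp_w(y)}{1+j\xi\tau^2},\qquad0\le j\le\frac2{\xi\tau^2},$$

loses at most $\tau^2$. When $1/\tau$ is polynomial in $K$, there are polynomially many such thresholds. By (8) and Steps 2 and 3, computing each $M(q)$ within $\Delta/8$ decides 3-Partition.

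**Step 5: Choice of scale.** For part (a), take $\tau=K^{-4}$. The instances are flat, hence $B$-bounded for large $K$, and $\Delta/8\ge2K^{-8}$. This proves the claim for $M$, and Lemma 1 gives it for $f$.

For part (b), take $\tau=1/\lceil K^{\eta/8}\rceil$. Then $\Delta\ge K^{1-3\eta/4}/4$ and $v_i\in[1/2,K]$. Since $-k\le a(S_k)\le K$,

$$\operatorname{osc}\ell_v\le\tau K(2+H_K)\le K^{1-\eta/9}.$$

For large $K$, $\Delta/8$ exceeds $(K+1)^{1-\eta}+O(\log K)$. This proves the claim for $M$, and Lemma 2 gives it for $f$. ∎
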